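# On Real-Time Source Coding with Exact Symbol Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a known finite-alphabet memoryless source can be compressed when the encrypted file, including its length, must be exactly independent of every $k$ of the $n$ source symbols. Decoding is error-free, the encoder may append padding, and the eavesdropper sees the completed file without parsing information. When $k/n\to\kappa$, the optimal real-time rate is the largest Huffman length over an explicit convex set of distributions, which is a Hellinger ball for small $\kappa$. With unlimited delay, entropy replaces Huffman length. The converses hold for any amount of key. For a nonuniform source and $1\le k=o(n)$, the least expected length with unlimited delay is $nH+(1+o(1))c_k\sigma\sqrt n$, where $H$ is the entropy, $\sigma^2$ is the varentropy, $c_1=\sqrt{2/\pi}$ and $c_k\sim\sqrt{2k}$. The analogous law holds in real time when the Huffman codeword lengths are unique and not all equal. For compressible Markov sources with positive transition probabilities, secrecy costs no rate if and only if $k=o(n)$.

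## I. Introduction

An encoder, Alice, compresses $n$ source symbols and encrypts them with a key that she shares with a decoder, Bob. An eavesdropper, Eve, obtains the resulting file. A one-time pad hides the bits of the file but not their number, and after compression that number depends on the source. We ask how much of the source can be kept perfectly secret at a given compression rate.

Shannon [3] called a system perfectly secret if the ciphertext is independent of the whole message. Ho, Chan, Grant and Uduwerelle [4] showed that, with error-free decoding, the ciphertext entropy must then be at least the logarithm of the number of possible messages. Full secrecy therefore rules out compression. Kelsey [5] showed that leakage through compressed lengths can be exploited in practice. Oohama and Santoso [6] recently treated variable-length encryption under a bound on the leaked mutual information.

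Our starting point is the work of Kaspi and Merhav [1], [2] on real-time codes. They observed that the situation changes if Eve cannot parse the bitstream into codewords. An encrypted Huffman code then has the property that Eve's posterior on each single symbol converges to the prior as $n\to\infty$. This guarantee is only asymptotic, and at a finite $n$ some file lengths can reveal the entire sequence. They also remarked that exact independence at every time would bring back constant-rate coding.

We require the completed file to be *exactly* independent of every set of $k$ symbols. The case $k=1$ is the exact form of the criterion of [1], and $k=n$ is Shannon's criterion. We allow Alice to append padding after the last symbol, which delays nothing that Bob decodes.

For a known memoryless source we find the optimal rate over the whole range between these two cases, both in real time and with unlimited delay. Every set of $o(n)$ symbols can be hidden at no cost in rate. As $k/n$ grows, the rate is that of the least compressible source in a growing neighborhood of the true one. Compression becomes impossible at a value of $k/n$ strictly below one. The converse needs neither a limit on the key nor the Markov restriction on the encoder imposed in [1], and the real-time code uses the same key rate as the code of [1]. For $k=o(n)$ we also find the second-order term, under the nondegeneracy conditions of Theorem 3.

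Secrecy of subsets of symbols was studied by Calmon et al. [7] as a way to shorten keys. Rassouli, Rosas and Gündüz [8] studied disclosures that are exactly independent of each single sample. To our knowledge, the compression rate under exact secrecy of $k$ symbols has not been determined before.

Our methods are related to the theory of $k$-wise independence. Duality with low-degree polynomials is standard there [9], [10], and the scale $\sqrt{kn}$ is known for the Hamming weight of $k$-wise uniform bits [11], [12]. Those results concern one distribution at a time. A secure code must decompose the source distribution itself into $k$-wise independent distributions, one for each file length. Our converse truncates and squares a product function, a device also used by van Dam [13]. Our direct part bounds polynomials with a forced zero, in the spirit of the univariate results of [14]. The constant $\sqrt{2k}$ is familiar from the theory of polynomials with Gaussian weight [15].

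Section II treats real-time codes, Section III treats unlimited delay, and Section IV treats $k=o(n)$.

## II. Real-Time Coding with Exact Secrecy

We first fix notation. The alphabet $\mathcal X$ has $q\ge2$ letters, and $U$ is the uniform distribution on it. Except in Section IV-B, $X_1,\dots,X_n$ are i.i.d. with a known distribution $P$ of full support. Expectations without a subscript refer to the source, and $\|f\|_1=E|f|$. The base of $\log$ is 2. The set of sequences of type $Q$ is $T_Q$.

Let $\mathcal L$ be the finite set of functions $l:\mathcal X\to\{1,\dots,q-1\}$ that satisfy Kraft's inequality. The Huffman length of a distribution $Q$ is
$$L(Q)=\min_{l\in\mathcal L}E_Q\,l .$$

Alice and Bob share an unlimited sequence $K$ of fair bits, and Alice has private randomness $V$. The source, $K$ and $V$ are independent, and $n$ is public. In a *real-time code*, Alice sends at stage $t$ a binary word $Z_t=f_t(K,V,X^t)$. This word lies in a prefix-free set determined by $(K,Z^{t-1})$, and Bob recovers $X_t=g_t(K,Z^t)$ without error. After stage $n$, Alice may append a trailer $Z_{n+1}$, which Bob ignores. Eve sees the unparsed concatenation $B=Z_1\cdots Z_{n+1}$, and hence its length $|B|$.

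A code is *$k$-secure* if $B$ is independent of $X_S=(X_t)_{t\in S}$ for every set $S$ with $|S|\le k$. Let $\ell_{\rm rt}(n,k)$ be the infimum of $E|B|$ over $k$-secure real-time codes. Define
$$\Delta(Q)=\sup\Big\{E_Q\frac{2a}{1+a}\;:\;a:\mathcal X\to(-1,1],\ E_P\,a\le0\Big\},\qquad \mathcal K_\kappa=\{Q:\Delta(Q)\le\kappa\}. \tag{1}$$

**Theorem 1.** *If $k/n\to\kappa\in[0,1]$, then*
$$\frac{\ell_{\rm rt}(n,k)}n\longrightarrow R_{\rm rt}(\kappa):=\max_{Q\in\mathcal K_\kappa}L(Q).$$
*This rate is attained with $nL(P)+O(\sqrt n)$ key bits on average. If $R<R_{\rm rt}(\kappa)$, then $\Pr\{|B|\le nR\}\to0$ for every sequence of $k$-secure real-time codes.*

The function $\Delta$ is convex and lower semicontinuous, takes values in $[0,1]$, and vanishes only at $P$. Thus $\mathcal K_\kappa$ is compact and convex, and $\mathcal K_0=\{P\}$.

The substitution $W=P(1+a)$ turns (1) into the convex problem of minimizing $\sum_x PQ/W$ subject to $0<W\le2P$ and $\sum_xW\le1$. For $Q$ of full support, the Kuhn–Tucker conditions give
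$$\Delta(Q)=2-2\sum_x\frac{P(x)Q(x)}{W(x)},\qquad W=\min\{2P,\ \alpha\sqrt{PQ}\}, \tag{2}$$
where $\alpha>0$ is chosen so that $\sum_xW=1$. In particular, with $F(Q)=\sum_x\sqrt{P(x)Q(x)}$,
$$\Delta(Q)=2\big(1-F(Q)^2\big)\quad\text{if } 0<Q\le4F(Q)^2P. \tag{3}$$
So $\mathcal K_\kappa$ is a Hellinger ball for small $\kappa$. By (2), $\Delta(U)<1$. For $\kappa\ge\Delta(U)$ the rate is $L(U)$, as under full secrecy.

Two observations are used throughout. Let $\mathcal P_k$ be the linear span of the real functions on $\mathcal X^n$ that depend on at most $k$ coordinates. Call a function $\phi$ *blind* if
$$E[f\phi]=Ef\cdot E\phi\qquad\text{for all }f\in\mathcal P_k .$$
The blind functions form a linear space that contains the constants. A code is $k$-secure if and only if $x^n\mapsto\Pr\{B\in\mathcal B\mid x^n\}$ is blind for every set $\mathcal B$.

Second, suppose that Alice encrypts a description of the source, called the *payload*, with a one-time pad. She then extends it with private fair bits to a length chosen independently of the pad. Given the source and this length, $B$ is uniform. Such a code is therefore $k$-secure whenever the conditional probability of each length is blind.

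### A. Converse

We show that a secure code behaves almost identically on $P$ and on any source $Q$ with $\Delta(Q)<\kappa$.

**Lemma 1.** *Let $Q$ have full support and let $k>n\Delta(Q)$. Every blind $\phi:\mathcal X^n\to[0,1]$ satisfies*
$$|E_{Q^n}\phi-E\phi|\le\frac{2\sqrt{2n\Delta(Q)}}{k-n\Delta(Q)}.$$

*Proof.* With $W$ and $\alpha$ as in (2), put $u=W/(\alpha P)$ and $b=Q/P-u^2$. Then $b\ge0$, and $b$ vanishes unless $W=2P$. Also $Eu=1/\alpha$ and $Eu^2+Eb=1$. Hence
$$\Delta(Q)=2-2E\Big[(u^2+b)\frac PW\Big]=2-2(Eu)^2-Eb=Eb+2\operatorname{Var}u .$$
Let $J$ be a sum of $n$ i.i.d. variables that take the values $0,1,2$ with probabilities $(Eu)^2$, $Eb$, $\operatorname{Var}u$. Then $EJ=n\Delta(Q)$ and $\operatorname{Var}J\le2n\Delta(Q)$.

Write $b_S=\prod_{t\in S}b(x_t)$ and $u_{S^c}=\prod_{t\notin S}u(x_t)$, so that
$$Q^n/P^n=\sum_S b_S\,u_{S^c}^2 .$$
The function $u_{S^c}$ has the orthogonal expansion
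$$u_{S^c}=\sum_{T\subseteq S^c}(Eu)^{n-|S|-|T|}\prod_{t\in T}\big(u(x_t)-Eu\big).$$
Let $g_S$ be the sum of the terms with $|S|+2|T|\le k$. Then $f=\sum_Sb_Sg_S^2$ belongs to $\mathcal P_k$. By independence and orthogonality,
$$\sum_SE\big[b_S(u_{S^c}-g_S)^2\big]=\Pr\{J>k\},\qquad \sum_SE\big[b_S(u_{S^c}+g_S)^2\big]\le4 .$$
The Cauchy–Schwarz inequality gives $\|Q^n/P^n-f\|_1\le2\sqrt{\Pr\{J>k\}}$. Since $E[f(\phi-E\phi)]=0$ and $|\phi-E\phi|\le1$, the same quantity bounds $|E_{Q^n}\phi-E\phi|$. Chebyshev's inequality for $J$ completes the proof. ∎

Now run any real-time code on the source $Q^n$. It remains error-free because $P$ has full support. At stage $t$, take for each letter the shortest word that Bob decodes as that letter. Contracting the nodes with a single child in the resulting tree gives lengths $l_t\in\mathcal L$, determined by $(K,Z^{t-1})$, with $|Z_t|\ge l_t(X_t)$. The variables $l_t(X_t)-E_Ql_t$ are martingale differences bounded by $q$, and $E_Ql_t\ge L(Q)$. Therefore
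$$\Pr{}_{Q^n}\{|B|\le nL(Q)-z\}\le nq^2/z^2,\qquad z>0. \tag{4}$$

For $\kappa=0$, the converse is (4) with $Q=P$. For $\kappa>0$, let $Q^*$ attain $R_{\rm rt}(\kappa)$ and put $Q=(1-\epsilon)Q^*+\epsilon P$. Then $Q$ has full support, $\Delta(Q)\le(1-\epsilon)\kappa$, and $L(Q)>R$ for small $\epsilon$. Apply Lemma 1 to $\phi(x^n)=\Pr\{|B|\le nR\mid x^n\}$. By (4), $E_{Q^n}\phi\to0$, and so $E\phi\to0$. This also gives $\liminf\ell_{\rm rt}(n,k)/n\ge R_{\rm rt}(\kappa)$.

### B. Direct

Alice will use two file lengths. Sequences that compress badly force the long one. To conceal this, she also assigns it to other sequences, with small probabilities chosen to cancel all dependence on any $k$ symbols. The next two lemmas show that such probabilities exist.

Call a pair $(\rho,r)$, with $0<\rho<1$ and $r:\mathcal X\to(0,1]$, *admissible* if
$$E_P\,\frac{r-\rho}{1-\rho r}\le0 .$$

**Lemma 2.** *For every admissible pair, every $f\in\mathcal P_k$ and every type $Q$,*
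$$|E[f1_{T_Q}]|\le\rho^{\,n-k}\prod_xr(x)^{-nQ(x)}\,\|f\|_1. \tag{5}$$
*If in addition $\rho/2\le r\le(1+\rho)/2$, the right side may be multiplied by $Cn^{-(q-1)/2}$, where $C$ depends only on $P$ and $\rho$.*

*Proof.* For $w\in\mathbb C^{\mathcal X}$ define the homogeneous polynomial
$$\Psi(w)=E\Big[f(X^n)\prod_{t=1}^nw(X_t)\Big]=\sum_QE[f1_{T_Q}]\prod_xw(x)^{nQ(x)} .$$
It is bounded by $\|f\|_1$ on the closed unit polydisc. Since $f\in\mathcal P_k$, it is divisible by $(E_Pw)^{n-k}$.

Fix a complex number $w=re^{i\theta}$ with $r<1$. Let $m(z)=(w+z)/(1+\bar wz)$. For $|\lambda|\le1$, the map
$$h(\zeta)=m\Big(\lambda\,\frac{\rho-\zeta}{1-\rho\zeta}\Big)$$
is a holomorphic self-map of the unit disc with $h(\rho)=w$. As $\lambda$ varies, $h(0)=m(\lambda\rho)$ fills the closed disc with center $\operatorname{cen}(r)e^{i\theta}$ and radius $\operatorname{rad}(r)$, where
$$\operatorname{cen}(r)=\frac{r(1-\rho^2)}{1-\rho^2r^2},\qquad \operatorname{rad}(r)=\frac{\rho(1-r^2)}{1-\rho^2r^2}.$$
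For $r=1$ this disc is the single point $w$, and we use the constant map.

Apply this to each coordinate of $w(x)=r(x)e^{i\theta(x)}$. A weighted sum of discs is the disc whose center and radius are the corresponding weighted sums. Hence, if
$$\big|E_P[\operatorname{cen}(r)e^{i\theta}]\big|\le E_P\operatorname{rad}(r), \tag{6}$$
we can choose the maps $h_x$ so that $\sum_xP(x)h_x(0)=0$. The function $\zeta\mapsto\Psi\big((h_x(\zeta))_x\big)$ is then bounded by $\|f\|_1$ and vanishes to order at least $n-k$ at the origin. The Schwarz lemma at $\zeta=\rho$ gives
$$|\Psi(w)|\le\rho^{\,n-k}\|f\|_1 .$$
Since $\operatorname{cen}(r)-\operatorname{rad}(r)=(r-\rho)/(1-\rho r)$, admissibility implies (6) for all $\theta$. Cauchy's coefficient formula now gives (5).

For the refinement, homogeneity lets us fix one angle at zero and integrate over the others, $\theta\in[-\pi,\pi]^{q-1}$. The weights $P(x)\operatorname{cen}(r(x))$ are bounded below. Hence the left side of (6) is at most $E_P\operatorname{cen}(r)-\gamma|\theta|^2$ for some $\gamma>0$. Both $\operatorname{cen}$ and $\operatorname{rad}$ are Lipschitz on $[0,1]$. So, for a small $\gamma'>0$, the radii $(1+\gamma'|\theta|^2)r$ are at most 1 and still satisfy (6). By homogeneity,
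$$|\Psi(re^{i\theta})|\le(1+\gamma'|\theta|^2)^{-n}\rho^{\,n-k}\|f\|_1 .$$
Integration over $\theta$ yields the factor $O(n^{-(q-1)/2})$. ∎

Call a union $A$ of type classes *$\eta$-light* if
$$\sum_{T_Q\subseteq A}|E[f1_{T_Q}]|\le\frac\eta4\,\|f\|_1\qquad\text{for all }f\in\mathcal P_k .$$

**Lemma 3.** *If $A$ is $\eta$-light and $0<\eta\le1/2$, there is a blind $\Phi$ with $E\Phi=\eta$, such that $\Phi=1$ on $A$ and $\eta/2\le\Phi\le3\eta/2$ off $A$.*

*Proof.* A symmetric $f\in\mathcal P_k$ is constant on type classes, so $E[|f|1_A]\le(\eta/4)\|f\|_1$. Consequently
$$|E[f1_A]|\le\frac\eta2\,E[|f|1_{A^c}] .$$
Thus $f1_{A^c}\mapsto E[f1_A]$ is a well-defined linear functional of norm at most $\eta/2$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem it is represented by a symmetric function $g$ that vanishes on $A$ and has $|g|\le\eta/2$.

The symmetric function $1_A-g$ is orthogonal to all symmetric members of $\mathcal P_k$. Averaging over permutations shows that it is orthogonal to all of $\mathcal P_k$. Take $\Phi=\eta+(1-\eta)(1_A-g)$. ∎

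Suppose that $k/n\to\kappa$ and that $\mathcal C$ is a closed set of distributions disjoint from $\mathcal K_\kappa$. We claim that
$$\text{the set of sequences with type in }\mathcal C\text{ is }n^{-1/2}\text{-light for all large }n. \tag{7}$$
For $Q\in\mathcal C$, definition (1) provides $a$ with $E_Q[(1-a)/(1+a)]<1-\kappa$. Put $r=(\rho+a)/(1+\rho a)$. Then $(r-\rho)/(1-\rho r)=a$, so the pair is admissible for $\rho$ near 1. As $\rho\uparrow1$ we have $\ln r/\ln\rho\to(1-a)/(1+a)$. Hence, for a suitable $\rho$,
$$(1-\kappa)\ln\rho-E_Q\ln r<0 .$$
The same pair works in a neighborhood of $(\kappa,Q)$. By compactness, the factor in (5) is exponentially small uniformly over $\mathcal C$. There are only polynomially many types, and (7) follows.

*The payload.* At stage $t$, Alice and Bob both compute the distribution
$$\pi_t(l)\ \propto\ \exp\Big(-n^{-1/2}\sum_{j<t}l(x_j)\Big),\qquad l\in\mathcal L .$$
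The regret bound for exponential weights [16, Theorem 2.2] gives, for every $x^n\in T_Q$,
$$\sum_t\sum_l\pi_t(l)\,l(x_t)\le nL(Q)+\sqrt n\,\big(\ln|\mathcal L|+q^2/8\big).$$

Let $m=\lceil\log n\rceil$. The first $2m$ key bits define a random affine function on the field with $2^m$ elements. Its values at $n$ distinct points are uniform and pairwise independent. Alice and Bob use the $t$-th value to draw $l_t$ from $\pi_t$, with the probabilities rounded to multiples of $2^{-m}$. This rounding changes the total expected length by $O(1)$.

Alice encodes $x_t$ by a prefix code with lengths $l_t$ and XORs the word with fresh key bits. Bob decodes it at once. Given $x^n\in T_Q$, the word lengths are pairwise independent. Hence the payload length $\Lambda$ has conditional mean at most $nL(Q)+O(\sqrt n)$ and conditional variance at most $nq^2$. Since $L$ is concave, the expected number of key bits is at most $nL(P)+O(\sqrt n)$.

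*The trailer.* Fix $\delta>0$ and put $s=\lceil n(R_{\rm rt}(\kappa)+2\delta)\rceil$. Let $A$ consist of the sequences whose type satisfies $L(Q)\ge R_{\rm rt}(\kappa)+\delta$. By (7), Lemma 3 provides $\Phi$ with $\eta=n^{-1/2}$.

Let $p(x^n)=\Pr\{\Lambda>s\mid x^n\}$. Off $A$, Chebyshev's inequality gives $p=O(1/n)$ uniformly. So $p\le\Phi$ everywhere for large $n$.

If $\Lambda>s$, Alice pads to length $s+nq$. Otherwise she pads to that length with probability $(\Phi-p)/(1-p)$, and to length $s$ with the remaining probability. Given $x^n$, the long length has probability exactly $\Phi(x^n)$. The code is therefore $k$-secure, and $E|B|=s+q\sqrt n$. Letting $\delta\downarrow0$ proves Theorem 1. ∎

*Discussion.* Both the absence of parsing information and the trailer matter. Suppose that Eve can parse, or that the unpadded stream $Z_1\cdots Z_t$ must be independent of $X_t$ for every $t$. In either case $E[\,|Z_t|\mid X_t=x]$ cannot depend on $x$. Averaging over $x$ gives $E|Z_t|\ge L(U)$, even for $k=1$. This agrees with the remark in [1].

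Exactness matters as well. Suppose we ask only that $\Pr\{B=b\mid x_S\}/\Pr\{B=b\}\to1$ uniformly. Given any $k$ symbols, the type is close to the set $\{Q:Q\ge(1-\kappa)P\}$, except with exponentially small probability. The same code with $\Phi=\eta+(1-\eta)1_A$ then works with this set in place of $\mathcal K_\kappa$. Its diameter is $O(\kappa)$, whereas by (3) the diameter of $\mathcal K_\kappa$ is of order $\sqrt\kappa$.

We do not claim that the key rate $L(P)$ is minimal.

## III. Rate Distortion with Exact Secrecy

We now remove the delay constraint. Let $\hat{\mathcal X}$ be finite, and let $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ satisfy $\min_{\hat x}d(x,\hat x)=0$ for every $x$. Alice sends a binary string $B=f(K,V,X^n)$, and Bob outputs $\hat X^n=g(K,B)$. We require
$$\sum_td(X_t,\hat X_t)\le nD\quad\text{with probability one}.$$
Let $\ell(n,k,D)$ be the infimum of $E|B|$ over $k$-secure codes of this kind. Write $\ell(n,k)$ for the lossless case, which is Hamming distortion with $D=0$. Let $R(Q,D)$ be the rate–distortion function of $Q$.

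**Theorem 2.** *If $k/n\to\kappa\in[0,1]$ and $D\ge0$, then*
$$\frac{\ell(n,k,D)}n\to\max_{Q\in\mathcal K_\kappa}R(Q,D),\qquad\text{and in particular}\qquad\frac{\ell(n,k)}n\to\max_{Q\in\mathcal K_\kappa}H(Q).$$
*For $R$ below the limit, $\Pr\{|B|\le nR\}\to0$ for every sequence of $k$-secure codes.*

For example, take a binary source with $P(1)=p<1/2$. By (2), the optimal lossless rate is the binary entropy of $\min\{p_\kappa,1/2\}$, where
$$p_\kappa=\begin{cases}\Big(\sqrt{p(1-\kappa/2)}+\sqrt{(1-p)\kappa/2}\Big)^2,&\kappa\le2p,\\[4pt] 2p+(1-2p)\kappa,&\kappa\ge2p.\end{cases}$$
For $p=0.1$ the entropy is about $0.469$ bits. Hiding every set of one percent of the symbols raises the rate to about $0.601$ bits. From $\kappa=3/8$ onward, no compression is possible.

The proof uses three standard facts [17, Chapters 7 and 9].

- The function $R(Q,D)$ is continuous in $Q$.
- If $R<R(Q,D)$, the largest $Q^n$-probability that $2^{nR+1}$ reproduction words can cover within distortion $D$ tends to zero.
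- For $\delta>0$ and large $n$, every type class $T_Q$ can be covered within distortion $D$ by $2^{n(R(Q,D)+\delta)}$ words.

For the converse, choose as in Section II-A a distribution $Q$ of full support with $R(Q,D)>R$ and $\Delta(Q)<\kappa$, or $Q=P$ if $\kappa=0$. For each key value, the strings of length at most $nR$ produce fewer than $2^{nR+1}$ reproductions. Hence $\Pr_{Q^n}\{|B|\le nR\}\to0$. When $\kappa>0$, Lemma 1 transfers this conclusion to $P^n$.

For the direct part, let $R^*$ be the claimed limit. The payload consists of the type, followed by an index into a covering of its type class. Let $A$ consist of the sequences whose type satisfies $R(Q,D)\ge R^*+\delta$. For large $n$, the payload has at most $n(R^*+3\delta)$ bits off $A$, and it always has $O(n)$ bits. Obtain $\Phi$ from (7) and Lemma 3. Alice pads to a sufficient fixed length $O(n)$ with probability $\Phi(x^n)$, and to length $\lceil n(R^*+3\delta)\rceil$ otherwise. This code is $k$-secure, and $E|B|\le n(R^*+3\delta)+O(\sqrt n)$. ∎

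## IV. Hiding a Sublinear Number of Symbols

In this section all codes are lossless. We first find the second-order cost of secrecy for memoryless sources and then consider sources with memory.

### A. Memoryless Sources

We treat two cases together.

(i) *Unlimited delay.* Put $\iota(x)=-\log P(x)$ and $\ell^*=\ell$.

(ii) *Real time.* Assume that exactly one $l\in\mathcal L$ attains $L(P)$. Put $\iota=l$ and $\ell^*=\ell_{\rm rt}$.

Let $\mu=E\iota(X)$, which equals $H(P)$ or $L(P)$, and let $\sigma^2=\operatorname{Var}\iota(X)$. Define
$$c_k=\inf\big\{EY:\ Y\ge G\ \text{a.s.},\ \ E[G^j\mid Y]=EG^j\ \text{ for }1\le j\le k\big\}, \tag{8}$$
where the infimum is over pairs $(G,Y)$ in which $G$ is standard normal.

**Theorem 3.** *In either case, if $\sigma>0$ and $1\le k=o(n)$, then*
$$\ell^*(n,k)=n\mu+(1+o(1))\,c_k\,\sigma\sqrt n .$$
*Each $c_k$ is finite, $c_1=\sqrt{2/\pi}$, and $c_k/\sqrt{2k}\to1$ as $k\to\infty$.*

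Put
$$v=\frac{\iota-\mu}\sigma,\qquad G_n=\frac1{\sqrt n}\sum_tv(X_t),\qquad e(n,k)=\frac{\ell^*(n,k)-n\mu}{\sigma\sqrt n}.$$
We will prove two statements:

(a) For fixed $k$, $e(n,k)\to c_k<\infty$.

(b) If $k\to\infty$ and $k/n\to0$, then $e(n,k)/\sqrt{2k}\to1$.

Letting $n$ grow fast enough with $k$ then gives $c_k\sim\sqrt{2k}$. The expansion for a general $k=o(n)$ follows by passing to subsequences on which $k$ is constant or tends to infinity, since $c_k\ge c_1>0$.

We first evaluate $c_1$. The choice $Y=|G|$ is feasible, so $c_1\le E|G|=\sqrt{2/\pi}$. Conversely, every feasible $Y$ is positive a.s., because on $\{Y\le0\}$ the constraints force $G=0$. For $y>0$ and $x\le y$,
$$|x|+x\ln|x|-x\ln y\le y .$$
This is immediate for $x\ge0$, and for $x<0$ it follows from $\ln z\le z-1$. Substitute $(G,Y)$ and condition on $Y$. The term $G\ln Y$ has conditional mean zero, and $E[G\ln|G|]=0$. Hence $EY\ge E|G|$.

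#### 1) Converse

Let $Y_n=(|B|-n\mu)/(\sigma\sqrt n)$. We first show that
$$E(G_n-Y_n)^+\to0 . \tag{9}$$
In case (i), for each key at most $2^j$ sequences are decoded from strings of length $j$. Summing over the $O(n)$ relevant lengths gives
$$\Pr\Big\{|B|\le\sum_t\iota(X_t)-z\Big\}\le O(n)\,2^{-z},\qquad z\ge0, \tag{10}$$
and (9) follows. In case (ii), uniqueness gives a $\lambda>0$ with $Ee^{\lambda(\iota(X)-l(X))}\le1$ for all $l\in\mathcal L$. Applying this successively to the lengths $l_t$ of Section II-A gives
$$E\exp\Big(\lambda\Big(\sum_t\iota(X_t)-|B|\Big)\Big)\le1,$$
which again implies (9).

Let $k$ be fixed, and consider a subsequence on which $EY_n$ has a finite limit. By (9), the negative parts of $Y_n$ are uniformly integrable, and so $(G_n,Y_n)$ is tight. Any weak limit $(G,Y)$ has $G$ standard normal and $Y\ge G$.

For $j\le k$ we have $G_n^j\in\mathcal P_k$. Secrecy therefore gives
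$$E[G_n^j\psi(Y_n)]=EG_n^j\cdot E\psi(Y_n)$$
for every bounded continuous $\psi$. Each moment of $G_n$ is bounded in $n$, so this identity passes to the limit. Thus $(G,Y)$ is feasible in (8), and Fatou's lemma gives $\liminf e(n,k)\ge c_k$.

Now let $k\to\infty$ with $k=o(n)$. Take $Q=P(1+\theta v)$ with $\theta=(1-\epsilon)\sqrt{2k/n}$. By (3),
$$n\Delta(Q)=(1+o(1))\,n\theta^2/2=(1+o(1))(1-\epsilon)^2k,$$
so the bound of Lemma 1 tends to zero. In case (i), $H(Q)=\mu+\sigma\theta+O(\theta^2)$. In case (ii), $L(Q)=\mu+\sigma\theta$ for small $\theta$.

Under $Q^n$, the length $|B|$ falls below $nH(Q)$, respectively $nL(Q)$, by at most $O(\sqrt n)$ in probability. In case (i) this follows from (10) applied to $Q$, together with Chebyshev's inequality. In case (ii) it follows from (4). Hence
$$Y_n\ge(1-2\epsilon)\sqrt{2k}$$
with probability tending to one under $Q^n$, and by Lemma 1 also under $P^n$. By (9), the negative part of $Y_n$ has bounded mean. Therefore $\liminf e(n,k)/\sqrt{2k}\ge1$.

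#### 2) Direct

The payload is the Shannon code for $X^n$ in case (i) and the symbol-by-symbol Huffman code in case (ii). Its length is $\lceil n\mu+\sigma\sqrt n\,G_n\rceil$. Alice draws a *level* $Y\ge G_n$ and pads to length $\lceil n\mu+\sigma\sqrt n\,Y\rceil$. We must make the conditional probability of each level blind while keeping $EY$ small.

**Lemma 4.** *For every $\epsilon>0$ there are $C,\gamma,\kappa_0>0$ such that, if $k\le\kappa_0n$ and $s\ge(1+\epsilon)\sqrt{2k}$, the set $\{G_n>s\}$ is $Ce^{-\gamma s^2}$-light.*

*Proof.* For a type $Q$ in this set, let $\chi^2=\sum_x(Q-P)^2/P$. By Cauchy–Schwarz, $\sqrt n\,\chi>s$. The function $u=(Q/P-1)/\chi$ is bounded uniformly in $Q$, and it satisfies $Eu=0$, $Eu^2=1$ and $E_Qu=\chi$.

Choose $\lambda>0$ small and then $b>0$ so that
$$\frac\lambda{(1+\epsilon)^2}<\frac1{2b}<\tanh\lambda .$$
Put $\rho=e^{-\lambda}$ and $r=\rho e^y$, where $y=\tau u-b\tau^2$. Taylor expansion gives
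$$\frac{r-\rho}{1-\rho r}=\frac\rho{1-\rho^2}\Big(y+\frac{\coth\lambda}2\,y^2+O(|y|^3)\Big).$$
The mean of the bracket is $(\frac12\coth\lambda-b)\tau^2+O(\tau^3)$. Hence there is a $\tau_0>0$, independent of $Q$, such that the refined form of Lemma 2 applies for $0\le\tau\le\tau_0$. It gives
$$|E[f1_{T_Q}]|\le C'n^{-(q-1)/2}\exp\big(k\lambda-n(\tau\chi-b\tau^2)\big)\,\|f\|_1 .$$

If $\chi\le2b\tau_0$, take $\tau=\chi/(2b)$. Since $n\chi^2\ge2k(1+\epsilon)^2$, the exponent is at most
$$-\frac{n\chi^2}2\Big(\frac1{2b}-\frac\lambda{(1+\epsilon)^2}\Big).$$
If $\chi>2b\tau_0$, take $\tau=\tau_0$. The exponent is then at most $k\lambda-n\tau_0\chi/2$, which is at most $-n\tau_0\chi/4$ for small $\kappa_0$.

Since $\chi$ is bounded, in both cases the exponent is at most $-2\gamma n\chi^2$ for some $\gamma>0$. This in turn is at most $-\gamma s^2-\gamma n\chi^2$. Finally, the sum of $n^{-(q-1)/2}e^{-\gamma n\chi^2}$ over all types is bounded in $n$. ∎

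Let $s\ge(1+\epsilon)\sqrt{2k}$ exceed a sufficiently large constant depending on $\epsilon$ and $P$. For $i\ge0$ put
$$A_i=\{G_n>s+i\},\qquad \eta_i=e^{-s}3^{-i}.$$
By Lemma 4, each $A_i$ is $\eta_i$-light. Let $\Phi_i$ be the function given by Lemma 3. The bounds in that lemma imply $\Phi_0\ge\Phi_1\ge\cdots$, and $\Phi_i\to0$ pointwise.

Alice chooses level $s$ with probability $1-\Phi_0$, and level $s+i+1$ with probability $\Phi_i-\Phi_{i+1}$. All these functions are blind. The chosen level is at least $G_n$ because $\Phi_i=1$ on $A_i$. Its mean is
$$s+\sum_i\eta_i=s+\tfrac32e^{-s}. \tag{11}$$
Taking $s=(1+\epsilon)\sqrt{2k}$ completes the proof of (b). For fixed $k$, (11) bounds $e(n,k)$ from above, so the converse shows that $c_k<\infty$.

To prove (a), we move most of the probability of level $s$ to lower levels. Fix a pair $(G,Y)$ that is feasible in (8) and has finite mean. Take $s$ large and put $\delta=2e^{-s}$. Round $Y$ up to a multiple $Y'$ of $\delta$, which preserves feasibility. Let $y_1,\dots,y_J$ be the values of $Y'$ that are at most $s$ and have positive probabilities $p_1,\dots,p_J$.

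Extend $v=v_1$ to an orthonormal basis $v_1,\dots,v_{q-1}$ of the mean-zero functions on $\mathcal X$. The vector
$$\xi_n=n^{-1/2}\sum_t(v_1,\dots,v_{q-1})(X_t)$$
converges, with all moments, to a standard normal vector $\xi$. We identify the first coordinate of $\xi$ with $G$. Every symmetric member of $\mathcal P_k$ is a polynomial of degree at most $k$ in the letter counts, and hence in $\xi_n$.

Let $M$ be the vector of all monomials of degree at most $k$, and put $\psi_j(\xi)=\Pr\{Y'=y_j\mid G\}$. By (8) and the independence of the coordinates of $\xi$,
$$E[\psi_jM(\xi)]=p_j\,EM(\xi).$$
The matrix $E[\psi_jMM^{\mathsf T}]$ is positive definite, since a nonzero polynomial vanishes only on a null set. Also, $\psi_j=0$ almost everywhere on $\{G\ge y_j\}$.

Restrict each $\psi_j$ to $\{|\xi|\le N,\ G\le y_j-2h\}$, and convolve with a common mollifier of radius $h\le1$. The resulting functions $\tilde\psi_j$ are continuous and nonnegative, and their sum is at most 1. Each is supported in $\{|\xi|\le N+1,\ G\le y_j\}$.

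Take $N$ large, then $h$ small, then $n$ large. The moments of $\tilde\psi_j(\xi_n)$ against monomials of degree at most $2k$ then differ from those of $\psi_j(\xi)$ by $O(e^{-N^2/4})$. Hence the linear system
$$E\big[\tilde\psi_j(\xi_n)\,\big(1+\beta_j^{\mathsf T}M(\xi_n)\big)\,M(\xi_n)\big]=p_j\,EM(\xi_n)$$
has a solution with $|\beta_j|=O(e^{-N^2/4})$. For large $N$ this gives $|\beta_j^{\mathsf T}M|\le\delta$ on the support of $\tilde\psi_j$.

The functions
$$\phi_j=(1-2\delta)\,\tilde\psi_j(\xi_n)\,\big(1+\beta_j^{\mathsf T}M(\xi_n)\big)$$
are therefore nonnegative, symmetric and blind, with means $(1-2\delta)p_j$. Each $\phi_j$ vanishes where $G_n>y_j$. Their sum vanishes on $A_0$, and off $A_0$ it is at most $1-\delta\le1-\Phi_0$.

Alice can thus choose level $y_j$ with probability $\phi_j$ and level $s$ with probability $1-\Phi_0-\sum_j\phi_j$, leaving the higher levels unchanged. The mean level is at most
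$$EY+2\delta+s\big(2\delta+\Pr\{Y>s-\delta\}\big).$$
This tends to $EY$ as $s\to\infty$. Hence $\limsup e(n,k)\le c_k$, which proves (a) and Theorem 3. ∎

### B. Markov Sources

Let the source now be a stationary Markov chain on $\mathcal X$ whose transition probabilities $P(\cdot|x)$ are all positive. Let $\bar H$ and $\bar L$ be the stationary averages of $H(P(\cdot|x))$ and $L(P(\cdot|x))$. These are the optimal rates without secrecy, with unlimited delay and in real time respectively. Codes and $k$-security are defined as before.

**Theorem 4.** *If $\bar H<\log q$, then $\ell(n,k)/n\to\bar H$ if and only if $k=o(n)$. If $\bar L<L(U)$, then $\ell_{\rm rt}(n,k)/n\to\bar L$ if and only if $k=o(n)$.*

For the converse, replace the law of the first $k$ symbols by $U^k$, and keep the conditional law of the remaining symbols. Since $B$ is independent of $X^k$, its distribution does not change. The chain converges geometrically to stationarity, so the new source has entropy
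$$k\log q+(n-k)\bar H+O(1).$$
Lossless decoding bounds this entropy by $H(B)\le E|B|+\log\big(e(1+E|B|)\big)$. In real time, the lengths $l_t$ of Section II-A give
$$E|B|\ge kL(U)+(n-k)\bar L-O(1).$$
In both cases, attaining the rate without secrecy requires $k=o(n)$.

For the direct part, fix $y^n\in\mathcal X^n$. Let $\partial_tf(x^n)$ be the change in $f$ when $x_t$ is replaced by $y_t$. Changing one coordinate changes the probability of a sequence by a bounded factor. Hence $\|\partial_tf\|_1\le C\|f\|_1$ for every $f$, with $C$ independent of $n$.

The operators $\partial_t$ commute, and a product of more than $k$ distinct ones annihilates $\mathcal P_k$. For $f\in\mathcal P_k$ and every $x^n$ we therefore have
$$f(y^n)=\Big(\prod_t(I+\partial_t)\Big)f(x^n)=\sum_{|S|\le k}\Big(\prod_{t\in S}\partial_t\Big)f(x^n).$$
Averaging over $x^n$ gives, for $k=o(n)$,
$$\max|f|\le\sum_{j\le k}\binom njC^j\,\|f\|_1=2^{o(n)}\|f\|_1 .$$

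As payload use the Shannon code for $X^n$ or, in real time, the Huffman code for $P(\cdot|x_{t-1})$. Let $A$ be the set on which the payload length exceeds $n(\bar H+\delta)$, respectively $n(\bar L+\delta)$. By the Chernoff bound for finite irreducible Markov chains, $A$ has exponentially small probability. Thus, for some $\gamma>0$ and all large $n$,
$$E[|f|1_A]\le2^{-\gamma n}\|f\|_1\qquad\text{for every }f\in\mathcal P_k .$$
The Hahn–Banach argument of Lemma 3 now applies to all of $\mathcal P_k$, without any use of symmetry. It gives a blind $\Phi$ with values in $[0,1]$ and mean $n^{-1/2}$ that equals 1 on $A$. Padding to two lengths as in Section III, and letting $\delta\downarrow0$, completes the proof. ∎
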